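\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ECR}{\mathrm{ECR}}
\newcommand{\last}{\mathrm{last}}

\title{A Short Regret Analysis for\\ Distributed Multi-Agent Bandits with Collision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{SynCD}, the distributed algorithm of \citet{zhou} for multi-agent bandits with observable collisions. We give a short proof of their main theorem, which bounds group and individual regret, with its stated constants, for every horizon and every parameter $\beta>1$. The proof uses a single concentration event. Exploration is bounded by an identity and an integral, and communication by a deterministic telescoping sum. The argument also lowers the leading coefficient from $32\beta^2(\beta+2)$ to $96\beta^2$.
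\end{abstract}

\section{Introduction}
In a multi-agent multi-armed bandit with collisions, $M$ agents repeatedly choose among $K>M$ arms, and agents who choose the same arm earn nothing. When collisions are observable, they also serve as a communication channel. The goal is to keep the regret of the group small and to share it evenly. Theorem~1 of \citet{zhou} states that \texttt{SynCD} does both, with group regret $O(\sum_{k>M}\log T/\Delta(k))$ and a $1/M$ fraction of that for each agent.

Their proof has two long parts. For exploration, it separates missed pulls of optimal arms from pulls of suboptimal arms, and then rearranges a triple sum over arms and communication rounds. For communication, it derives and integrates a tail bound for the length of each message. We remove both computations (Table~\ref{tab}).

\begin{table}[h]
\small\centering
\caption{The two analyses of \texttt{SynCD}.}\label{tab}
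\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \citet{zhou} & \textbf{This paper}\\ \hline
Confidence & two-sided, per arm & one-sided, per pair of arms\\
Exploration & pull counts, two-part split, triple sum & one identity, one integral\\
Message lengths & sub-Gaussian tails, tail integration & deterministic telescoping\\
First message & separate lemma & first term of the same sum\\ \hline
\end{tabular}
\end{table}

Our contributions are the following.

\textbf{(i)} We show that each agent's regret in a phase equals the sum of $\mu(i)-\mu(j)$ over pairs of an active optimal arm $i$ and an active suboptimal arm $j$. The same pairs govern acceptance and rejection. This gives the individual bound directly, and the group bound follows by summing.

\textbf{(ii)} We show that message lengths need no probabilistic analysis. A running average moves by at most the fraction of its samples that are new. Hence the sizes of the transmitted differences telescope on every sample path.

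\textbf{(iii)} We obtain the stated constants. The original computation has $\log(1/\delta)=2\log T$ where the theorem has $\log T$. Working with pairs recovers this factor.

\paragraph{Scope.}
The theorem is stated ``under appropriately calibrated confidence intervals and communication control'', so a proof must fix these. We keep the confidence radius of \texttt{SynCD}, together with its initialization, sampling schedule, estimator, tests, trigger, quantizer and transmitted values. We supply our own encoding of messages into collisions, because the printed subroutines take more steps than the original proof charges. For example, one call of \textsc{Comm\_a} lasts $2M(M-1)$ steps per active arm, but is charged a cost independent of $K$. The remark after Theorem~\ref{main} says what our proof gives for the printed subroutines.

\section{Related Work}
\citet{boursier19} combined forced collisions with successive accepts and rejects \citep{bubeck} in \texttt{SIC-MMAB}. The exploration analysis of \citet{zhou} follows theirs. We borrow from \texttt{SIC-MMAB} the use of messages whose length is known in advance. \texttt{SynCD} takes its initialization from \citet{wang}, and its trigger and estimator from \citet{yang}. Its differential messages, and the tail analysis of their length, come from \citet{shi}. Rotating agents over the best arms for fairness appears in \citet{boursier20}. Announcing a decision by departing from a common schedule is used by \citet{wang} and \citet{zhou}, and in another model by \citet{feng}.

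Two of our tools come from the single-learner literature. \citet{kveton} decompose the regret of matroid bandits over pairs of an optimal and a suboptimal item, and our identity is a round-robin form of that decomposition. \citet{perchet} analyze successive elimination through maximal inequalities for differences of rewards. We know of no other proof of the theorem of \citet{zhou}.

\section{Model}
There are $M$ agents, $K>M$ arms and $T$ steps. Each arm $k$ gives each agent an i.i.d.\ sequence of rewards in $[0,1]$ with mean $\mu(k)$, independently across agents and steps. For the analysis, arms are indexed so that $\mu(1)>\dots>\mu(K)$. Agents see only a common, arbitrary labeling. Arms $k\le M$ are \emph{optimal} and the others are \emph{suboptimal}. An agent observes its reward and whether it collided, and a collision gives reward zero.

Let $\bar\mu^*=\frac1M\sum_{k\le M}\mu(k)$. The \emph{loss} of an agent that pulls $k$ is $\bar\mu^*$ if it collides and $\bar\mu^*-\mu(k)$ otherwise, so it is at most $1$. An agent's regret is its expected total loss. The individual regret $R_{\rm ind}(T)$ is the maximum of these $M$ regrets, and the group regret $\mathbb E[R(T)]$ is their sum.

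Set $\Delta(k)=\mu(k)-\mu(M+1)$ for $k\le M$ and $\Delta(k)=\mu(M)-\mu(k)$ for $k>M$. The smallest of these gaps is $\Delta_{\min}=\Delta(M+1)$. With $\log$ the natural logarithm, write
\[
L=\log T,\qquad H=\sum_{k>M}\frac1{\Delta(k)}\ge1,\qquad
\Lambda=\sum_{k=1}^K\log_\beta\frac{8\beta}{\Delta(k)}\ge K .
\]

\section{Algorithms}
Algorithm~\ref{alg} describes \texttt{SynCD} with $\delta=1/T^2$.\footnote{The original pseudocode disagrees with its accompanying text on the trigger, the pull counter and the index of the explored arm. We follow the text. As in the original confidence lemma, the radius uses the pooled sample count.} It starts with the initialization of \citet{wang}. In that procedure all agents run the same code, using only private coins and collision flags. They finish simultaneously, with distinct ranks in $\{0,\dots,M-1\}$, in expected time bounded in terms of $M$ and $K$. Let $C$ be its expected group regret.

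\begin{algorithm}[h]
\small
\caption{\texttt{SynCD} with parameter $\beta>1$}\label{alg}
\begin{algorithmic}[1]
\State Obtain a rank, make all arms active, and set $N_0\gets0$, $\ECR_\last\gets1$
\For{$p=1,2,\dots$}
\State $a_p\gets M-\#\{\text{accepted arms}\}$
\If{$a_p\le0$ or $a_p\ge\#\{\text{active arms}\}$} \textbf{break}\EndIf
\State \textbf{Phase $p$:} sample the active arms and announce any marks; $N_p\gets N_{p-1}+Ma_p$
\State Remove the announced arms from the active set, as accepted or rejected
\If{$\sqrt{L/N_p}\le\ECR_\last/\beta$}
\State \textbf{Exchange} statistics of the active arms; $\ECR_\last\gets\sqrt{L/N_p}$
\EndIf
\State \textbf{Test $p$:} mark arms for acceptance or rejection
\EndFor
\State List the accepted, then active, then rejected arms; repeat cycles on the first $M$ until time $T$
\end{algorithmic}
\end{algorithm}

\subsection{Elimination-Based Learning Policy}
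A \emph{cycle} on a list of $M$ distinct arms has steps $s=0,\dots,M-1$. At step $s$, rank $r$ pulls entry $(r+s)\bmod M$. Each agent thus pulls each listed arm once, without collision.

Phase $p$ has one cycle for each active arm $k$. Its list consists of the accepted arms and the $a_p$ cyclically consecutive active arms starting at $k$. Each agent therefore samples each active arm $a_p$ times, and $N_p$ is the pooled sample count of every active arm. Since $a_p$ is nonincreasing, $N_1=M^2$ and $N_p\le2N_{p-1}$ for $p\ge2$.

\paragraph{Elimination and Acceptance.}
Let $S$ be the pooled count at the latest exchange, and let $\tilde\mu^{(m)}(k)$ be the rounded mean that agent $m$ reported then. Both are initially zero. At test $p$, each agent computes
\[
\hat\mu(k)=\frac{\frac SM\sum_m\tilde\mu^{(m)}(k)+\text{sum of its own samples of $k$ since that exchange}}{S+(N_p-S)/M}.
\]
The confidence radius is $2\beta\sqrt{\log(1/\delta)/(2N_p)}=2u_p$, where
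\[
u_p=\beta\sqrt{L/N_p}.
\]
The trigger ensures that $\ECR_\last<u_p$ at test $p$. Say that $i$ \emph{beats} $j$ if $\hat\mu(i)-\hat\mu(j)\ge4u_p$. Suppose that $M-a$ arms are accepted and $a+b$ are active. The agent marks an active arm for acceptance if it beats at least $b$ active arms, and for rejection if at least $a$ active arms beat it.

Just after an exchange all agents make the same marks, and these take effect at once. Other marks are announced in the next phase. In both cases, \emph{an arm marked at test $p$ is removed by the end of phase $p+1$}.

\subsection{Adaptive Communication Protocol}
\textbf{Quantization.} In an exchange at pooled count $S$, each agent rounds its own empirical mean of each active arm up to a multiple of $2^{-q}$, where $q=\lceil1+\frac12\log_2S\rceil$. Thus $2\sqrt S\le2^q<4\sqrt S$. It transmits the integer $d=2^q(\tilde\mu-\tilde\mu')$, where $\tilde\mu'$ is its previous report, made at count $S'$. Put $y=\sqrt S-\sqrt{S'}$, which all agents know. Lemma~\ref{range} shows that $|d|\le2+10y$, so $d$ is sent in $\lceil\log_2(5+20y)\rceil$ bits.

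\textbf{Signaling.} Section~\ref{signal} gives two collision routines. The first delivers one bit from every agent to all the others in $2M$ steps. The second announces a marked arm in $2M$ extra steps. If $M=1$, nothing is transmitted. We call these steps \emph{communication steps}. All other steps after initialization are \emph{sampling steps}, and only their rewards enter the estimates.

\subsection{Theoretical Analysis}
Parts (i) and (ii) below are Theorem~1 of \citet{zhou}.

\begin{theorem}\label{main}
Let $\delta=1/T^2$, $\beta>1$, $\Gamma=7+\log_2\bigl(1+\beta+\sqrt{M\ln2/2}\bigr)$ and
\begin{align*}
U={}&\sum_{k>M}\Bigl[\frac{32\beta^2(\beta+2)\log T}{\Delta(k)}+MK\Delta(k)\Bigr]+C\\
&+2M^3K+2M^3\Bigl(1+\frac12\log\Bigl(\frac{\log T}{\beta^2}+MK\Bigr)\Bigr)+2M^3(\Lambda-1)\Gamma .
\end{align*}
Algorithm~\ref{alg} satisfies:
\begin{itemize}
\item[(i)] \textbf{Group regret:} $\mathbb E[R(T)]\le U$.
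\item[(ii)] \textbf{Individual regret:} $R_{\rm ind}(T)\le U/M$.
\end{itemize}
Moreover, if $\log T\ge6$, then
\begin{equation}\label{sharp}
R_{\rm ind}(T)\le\frac{C+96\beta^2HL}{M}+5MK+12M^2\Lambda\,\mathbf 1\{M\ge2\}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof Sketch of Theorem~\ref{main}.}
On one likely event, every arm that survives test $p$ has gap $O(u_p)$. The loss charged to a suboptimal arm is then a Riemann sum for an explicit integral. The same gap bound limits the number of exchanges and the final count $S$ of each arm, and the values of $y$ for that arm add up to $\sqrt S$. Section~\ref{proof} gives the full proof.

\medskip
\noindent\textbf{Remark.}
The proof of Lemma~\ref{comm} bounds the expected number of communication steps by $O(M\Lambda\log(M\beta L/\Delta_{\min}))$, which is $O(\log\log T)$ for a fixed instance. We compare only the total regret with $U$, and do not claim that the last three terms of $U$ bound communication on their own. The proof also applies to the printed subroutines of \citet{zhou}, granted that they deliver their messages. Only the number of communication steps changes, to $O(M^2K^2+M^2\Lambda(M+\log(\beta L/\Delta_{\min})))$. This is again $O(\log\log T)$, but we do not claim the explicit lower-order terms of $U$ for those subroutines.

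\section{Conclusion}
The regret bounds of \texttt{SynCD} follow from comparing optimal and suboptimal arms in pairs. Once the gaps of the surviving arms are controlled, the rest of the analysis is deterministic. Whether this also shortens the analysis of the periodic asynchronous model is left open.

\section{Supplementary Materials}
\subsection{Detailed Communication Protocol}\label{signal}
\paragraph{A. Sending bits.}
Each agent rests on the arm labeled by its rank. For each $s=0,\dots,M-1$, pair the distinct ranks $r,r'$ with $r+r'\equiv s\pmod M$, as in a round-robin tournament. The pairs are disjoint, and each uses two steps, one per direction. The sender pulls its partner's arm to send $1$ and stays to send $0$. Any two agents are paired exactly once, so $2M$ steps deliver one bit from everyone to everyone.

\paragraph{B. Announcing marks.}
At step $r$ of the cycle belonging to arm $k$, rank $r$ follows the schedule. Every other agent that has marked $k$ pulls the arm scheduled for rank $r$. From this step and its own marks, rank $r$ learns whether anyone has marked $k$. If nobody has, the cycle was undisturbed and consists of sampling steps.

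Otherwise the cycle is played twice more. In the second copy only agents that marked $k$ for acceptance signal. The arm will be accepted if there is such an agent, and rejected otherwise. The third copy has no signals and supplies the samples. Thus all agents keep the same arm sets and the same clock, at a cost of $2M$ communication steps per announced arm.

\begin{lemma}\label{range}
Every transmitted integer satisfies $|d|\le2+10y$.
\end{lemma}
\begin{proof}
If $S'=0$, then $|d|\le2^q<4y$. Otherwise a fraction $(S-S')/S\le2y/\sqrt S$ of the agent's samples is new, so its mean has moved by at most that much. Both rounding errors lie in $[0,1/(2\sqrt{S'})]$. Hence
\[
|d|\le4\sqrt S\Bigl(\frac{2y}{\sqrt S}+\frac1{2\sqrt{S'}}\Bigr)=8y+2+\frac{2y}{\sqrt{S'}}\le2+10y.\qedhere
\]
\end{proof}

\subsection{Proof for SynCD}\label{proof}
We use two classical facts. A variable $X\in[0,1]$ satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$ \citep{hoeffding}. A nonnegative supermartingale started at $1$ ever reaches level $x$ with probability at most $1/x$ \citep{ville}. The next four lemmas assume $L\ge6$.

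\begin{lemma}\label{conc}
There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le M(K-M)/T$ on which the following holds. At every test $p$ after the first exchange, for every agent and all active arms $i\le M<j$,
\[
\hat\mu(i)-\hat\mu(j)>\mu(i)-\mu(j)-1.62\,u_p .
\]
\end{lemma}
\begin{proof}
Whether a step is a sampling step is determined before it is played. We may therefore draw in advance, independently, each agent's sequence of samples of each arm.

Fix an agent $m$, arms $i\le M<j$, and a positive multiple $S\le T$ of $M$. For each of the two arms, list the first $S/M$ samples of every agent, followed by the later samples of agent $m$. Let $D_n$ be the average of the first $n$ entries for $i$ minus the same average for $j$. Put $Z_n=n(\mu(i)-\mu(j)-D_n)$ and $\varepsilon=\sqrt{2L/S}$. Each increment of $Z_n$ involves two independent rewards, so $\exp(2\varepsilon Z_n-n\varepsilon^2)$ is a supermartingale. Therefore
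\[
\mathbb P(Z_n\ge n\varepsilon\text{ for some }n\ge S)\le e^{-S\varepsilon^2}=T^{-2}.
\]
Let $\mathcal E$ be the event that this happens for none of the at most $M\cdot M(K-M)\cdot T/M$ choices of $(m,i,j,S)$.

At test $p$, take $S$ to be the count at the latest exchange. It is at most $T$, because an arm yields at most one sample per step. Without rounding, $\hat\mu(i)-\hat\mu(j)$ would equal $D_n$ with $n=S+(N_p-S)/M$. Rounding raises each estimate by an amount in $[0,1/(2\sqrt S)]$. On $\mathcal E$, the difference thus falls short of $\mu(i)-\mu(j)$ by at most
\[
\varepsilon+\frac1{2\sqrt S}=\Bigl(\sqrt2+\frac1{2\sqrt L}\Bigr)\ECR_\last<1.62\,u_p .\qedhere
\]
\end{proof}

Put $\rho=5.62\,\beta\sqrt L$, so that $\rho/\sqrt{N_p}=(4+1.62)u_p$ and $\rho^2<31.6\,\beta^2L$.

\begin{lemma}\label{gap}
On $\mathcal E$, every mark is correct, and every active arm $k$ left unmarked at test $p$ has $\Delta(k)<\rho/\sqrt{N_p}$.
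\end{lemma}
\begin{proof}
Before the first exchange $u_p>1$, so nothing is marked and the inequality is trivial. At a later test, assume by induction that all earlier marks were correct. Then $a$ active arms are optimal and $b$ are suboptimal.

By Lemma~\ref{conc}, no suboptimal arm beats an optimal one. So a suboptimal arm beats at most $b-1$ arms, and an optimal arm is beaten by at most $a-1$. Hence no mark is wrong.

Also by Lemma~\ref{conc}, an optimal $i$ beats a suboptimal $j$ whenever $\mu(i)-\mu(j)\ge\rho/\sqrt{N_p}$. Now $\mu(i)-\mu(j)\ge\max\{\Delta(i),\Delta(j)\}$. An arm with $\Delta(k)\ge\rho/\sqrt{N_p}$ therefore beats all $b$ suboptimal arms if it is optimal, and is beaten by all $a$ optimal arms otherwise. In both cases it is marked.
\end{proof}

\begin{lemma}\label{explo}
On $\mathcal E$, each agent's total loss in sampling steps is at most $95\beta^2HL/M+2M(K-M)+M$.
\end{lemma}
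\begin{proof}
In a complete cycle, each agent loses $\sum_{k\le M}\mu(k)$ minus the sum of the listed means. This is nonnegative, so a phase cut off by the horizon may be charged in full, plus $M$ for one incomplete cycle. By Lemma~\ref{gap}, complete cycles after the loop have zero loss.

Let $\mathcal G_p$ and $\mathcal B_p$ be the optimal and suboptimal arms active in phase $p$, so $|\mathcal G_p|=a_p$. The accepted arms cancel in every cycle, and each agent's loss in the phase is
\begin{equation}\label{pairs}
(|\mathcal G_p|+|\mathcal B_p|)\sum_{i\in\mathcal G_p}\mu(i)-|\mathcal G_p|\sum_{k\in\mathcal G_p\cup\mathcal B_p}\mu(k)
=\sum_{j\in\mathcal B_p}\sum_{i\in\mathcal G_p}\bigl(\mu(i)-\mu(j)\bigr).
\end{equation}
Charge the inner sum to $j$. The first two phases charge it at most $2M$.

Every arm active in phase $p+2$ was left unmarked at test $p$. For $j\in\mathcal B_{p+2}$ and $i\in\mathcal G_{p+2}$, Lemma~\ref{gap} therefore gives $N_p<\rho^2/\Delta(j)^2$ and
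\[
\mu(i)-\mu(j)\le\Delta(j)+\Delta(i)\le\Delta(j)+\rho/\sqrt{N_p}.
\]
Since $a_{p+2}\le a_p=(N_p-N_{p-1})/M$, the remaining charge to $j$ is at most
\[
\sum_{p\ge1:\,N_p<\rho^2/\Delta(j)^2}\frac{N_p-N_{p-1}}M\Bigl(\Delta(j)+\frac\rho{\sqrt{N_p}}\Bigr)
\le\frac1M\int_0^{\rho^2/\Delta(j)^2}\Bigl(\Delta(j)+\frac\rho{\sqrt x}\Bigr)dx=\frac{3\rho^2}{M\Delta(j)}.
\]
Sum over $j>M$ and use $3\rho^2\le95\beta^2L$.
\end{proof}

\begin{lemma}\label{comm}
Let $M\ge2$. On $\mathcal E$, there are at most $2MK+12M^2\Lambda+\beta^2HL/M$ communication steps.
\end{lemma}
\begin{proof}
Announcements take at most $2MK$ steps. Suppose that arm $k$ is included in $c\ge1$ exchanges, the last of them after phase $p$. The trigger gives $\beta^{2c}L\le N_p$. If $p\ge2$, then $k$ was left unmarked at test $p-1$, so by Lemma~\ref{gap},
\[
N_p\le2N_{p-1}\le64\beta^2L/\Delta(k)^2.
\]
If $p=1$, then $c=1$ and $N_p=M^2$. The values $y_1,\dots,y_c$ of $y$ in these exchanges telescope, so in both cases
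\[
c\le\log_\beta\frac{8\beta}{\Delta(k)},\qquad y_1+\dots+y_c=\sqrt{N_p}\le\frac{4M\beta\sqrt L}{\Delta(k)} .
\]
Since $\log_2(\frac12+z)\le z$ for $z\ge0$, the number of bits in a message is at most
\[
\log_2(10+40y)\le6M+\log_2\Bigl(\frac12+\frac{40y}{64^M}\Bigr)\le6M+\frac{40y}{64^M}.
\]
Each bit takes $2M$ steps, for all agents together. Sum over exchanges and arms, using $\sum_{k=1}^K1/\Delta(k)\le M/\Delta_{\min}+H\le(M+1)H$. The exchanges take at most
\[
12M^2\Lambda+\frac{320M^3(M+1)}{64^M}\cdot\frac{\beta\sqrt L\,H}M
\]
steps. The first fraction equals $15/8$ at $M=2$ and decreases in $M$, so it is less than $\beta\sqrt L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (i) follows from (ii) by summing over agents.

Let $L\ge6$. By symmetry, initialization costs each agent at most $C/M$ in expectation. After it, the event $\mathcal E^c$ contributes at most $T\,\mathbb P(\mathcal E^c)\le M(K-M)$. Adding the bounds of Lemmas~\ref{explo} and~\ref{comm} gives \eqref{sharp}.

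It remains to compare \eqref{sharp} with $U/M$. For the leading term, $96\le32(\beta+2)$. If $M\ge2$, then $\Gamma\ge8.5$, $\log(MK)\ge1.5$ and $\Lambda\ge K\ge3$. The last three terms of $U/M$ then add up to at least
\[
M^2(2K+17\Lambda-13.5)\ge M^2(2.5K+12\Lambda)\ge5MK+12M^2\Lambda .
\]
If $M=1$, then $\Gamma\ge8$, and they add up to at least $2K+16(K-1)\ge5K$.

For $L<6$, the trivial bound $R_{\rm ind}(T)\le T=e^L$ suffices. Indeed, $\Gamma\ge8$ and $\Lambda\ge K\ge M+1$ give $U/M\ge96L/M+18M^3$. This linear function of $L$ is at least $18>e^0$ at $L=0$ and at least $432>e^6$ at $L=6$. By convexity of $e^L$, it exceeds $e^L$ throughout $[0,6]$.
\end{proof}

\end{document}
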